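# Cubic convergence without Hessians for convex optimization with singular solutions under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a method that uses only gradients to minimize a twice continuously differentiable convex function with a nonempty solution set. From any starting point it stops at a solution or converges to one. Suppose that near the limit the Hessian is Lipschitz continuous and the local error bound condition holds, and let $r$ be the rank of the Hessian at the limit. Then the Q-order per gradient evaluation is at least the root $t_r>1$ of $t^{r+1}=t^r+1$, although the method does not know $r$. Cubic convergence therefore costs $m_r\sim r\ln3/\ln r$ gradients per iteration, whatever the number of variables. Under the same assumptions, no deterministic first-order method can guarantee an order above $t_{r-1}$. Hence $m_r$ is within one of the optimal count for every rank, and is optimal for a set of ranks of density one.

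*MSC:* 65K05, 90C25, 90C53

*Keywords:* Convex optimization; Singular solutions; Local error bound; Secant method; Cubic convergence

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a convex, twice continuously differentiable $f$ with gradient $g$ and Hessian $G$. The solution set $X$ is assumed nonempty. Norms are Euclidean, $N(x,b)$ is the closed ball with centre $x$ and radius $b$, and arithmetic is exact.

When the solutions are not isolated, $G$ is singular on $X$. Fast convergence is still possible near a solution $x^*$ at which $G$ is locally Lipschitz continuous and the local error bound

$$\|g(x)\|\ge c\,\mathrm{dist}(x,X),\quad x\in N(x^*,b), \tag{1.2}$$

holds. Under these conditions, Li et al. [1] obtained quadratic convergence for a regularized Newton method. Zhou and Chen [2], following Fan [3], added a second step:

$$y=x-(G(x)+\lambda I)^{-1}g(x),\qquad x^+=y-(G(x)+\lambda I)^{-1}g(y), \tag{1.3}$$

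with $\lambda$ proportional to $\|g(x)\|$. Their main result [2, Theorem 4.2] is that the iterates converge cubically, provided they converge to such a point $x^*$. An iteration needs two gradients, a Hessian and an $n\times n$ factorization.

Later work obtained order $m+1$ from $m$ steps with one Jacobian [4], and treated cubic regularization [5,6] and Hölderian error bounds [7]. These orders are measured per Hessian or Jacobian. For a general function a Hessian costs about $n$ gradients, which also motivates the lazy updates of [8]. Replacing it by an approximation is delicate at a singular solution: Lee and Wright [7] show that the Dennis–Moré condition no longer ensures superlinear convergence there.

We show that, under the assumptions of [2], the cost of cubic convergence is governed by $r=\mathrm{rank}\,G(x^*)$ and does not depend on $n$. For $j\ge0$ let $t_j>1$ solve $t^{j+1}=t^j+1$, and put

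$$m_j=\min\{m\in\mathbb N:\ t_j^m>3\}. \tag{1.4}$$

The numbers $t_j$ decrease from $t_0=2$ towards $1$.

| $r$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $t_r$ | 1.618 | 1.466 | 1.380 | 1.325 | 1.184 | 1.034 |
| $m_r$ | 3 | 3 | 4 | 4 | 7 | 33 |

Our method evaluates only gradients, at points $x_1,x_2,\dots$, and uses no constant of the problem. We prove the following.

* The method stops at a solution, or the whole sequence converges to some $x^*\in X$ (Theorem 3.1). Convergence need not be assumed, and no global Lipschitz condition is needed.
* If the sequence is infinite, (1.2) holds at its limit, and $G$ is Lipschitz continuous near the limit, then the Q-order is at least $t_r$ and
$$\|x_{k+m_r}-x^*\|=o(\|x_k-x^*\|^3)$$
(Theorem 4.2). Eventually each step takes $O(nr+r^3)$ operations besides its one gradient.
* On this class of problems, no deterministic first-order method can guarantee an order above $t_{r-1}$, or cubic convergence with fewer than $m_{r-1}\ge m_r-1$ evaluations per iteration (Theorems 5.1 and 5.2).

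For example, when $r=2$, three gradients replace the whole iteration (1.3) in any dimension, and two gradients do not suffice. In general the method is asymptotically cheaper than (1.3) whenever a Hessian and its factorization cost more than $m_r-2$ gradients plus the small linear algebra above.

Several ingredients are classical. For a nonsingular system of $n$ equations, the sequential secant method has order $t_n$ if its points stay in general position [9,10]. Ways of enforcing this are given in [11,12], and optimality for general systems is studied in [13]. Thus our order is not new when $r=n$. Iterating on a slice transversal to the solution set is known for underdetermined systems of known rank [14], and orthonormal bases of gradients are used in reduced-Hessian methods [15].

Our contribution is the order $t_r$ at singular solutions of unknown rank under (1.2), together with a lower bound that holds for gradients of convex functions. Note that (1.2) does not confine the gradients to an $r$-dimensional subspace, as $u^2/v$ near $(0,1)$ shows.

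Section 2 describes the method. Sections 3 and 4 treat its global and local convergence, and Section 5 contains the lower bound.

## 2. The algorithm

The basic component is a secant iteration on an affine subspace $z+\mathrm{range}(U)$. The gradient is evaluated at a prescribed small distance from the current estimate, which keeps the secant directions independent. If the gradient points mainly out of the subspace, the subspace is enlarged.

**Procedure 2.1** (*Secant Phase*)**.** The input is a number $K$, a point $z$ with $\varepsilon=\|g(z)\|>0$, and a matrix $U=(u_1,\dots,u_j)$ with orthonormal columns. Extend $u_i$ to all integers $i$ with period $j$.

Step 1. If $K<36j$ or $K^4\varepsilon>1$, report failure. Otherwise set
$$\delta_{-j}=\dots=\delta_{-1}=K^2\varepsilon,\qquad \delta_0=K\varepsilon .$$
For $i=-j,\dots,0$, set $z_i=z$ and evaluate $g$ at $y_i=z_i+\delta_iu_i$. Let $i:=0$.

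Step 2. If $\|U^Tg(y_i)\|<\frac12\|g(y_i)\|$, return $y_i$.

Step 3. Form the $j\times j$ matrices $S_i$ and $Y_i$ whose columns are, respectively,
$$\frac{U^T(y_l-y_i)}{\delta_l}\quad\text{and}\quad\frac{U^T(g(y_l)-g(y_i))}{\delta_l},\qquad l=i-j,\dots,i-1 .$$
If $Y_i$ is singular or $\|Y_i^{-1}\|>K$, report failure. Otherwise set
$$z_{i+1}=y_i-US_iY_i^{-1}U^Tg(y_i). \tag{2.1}$$
If $\|z_{i+1}-z_i\|>\delta_i/\sqrt K$, report failure.

Step 4. Set
$$\delta_{i+1}=K\delta_i\delta_{i-j},\qquad y_{i+1}=z_{i+1}+\delta_{i+1}u_{i+1}, \tag{2.2}$$
and evaluate $g(y_{i+1})$. Let $i:=i+1$ and go to Step 2.

A phase ends when it returns a point or reports failure. Gradient steps provide the globalization.

**Algorithm 2.2** (*Expanding Subspace Secant Algorithm*)**.** Stop as soon as an evaluated gradient is zero.

Step 1. Choose $w\in R^n$ and evaluate $g(w)$. Set $\alpha:=1$ and $\nu:=0$.

Step 2. If $\|g(w)\|>2^{-(\nu+1)^2}$, go to Step 4. Otherwise let $\nu$ be the largest integer with $\|g(w)\|\le2^{-\nu^2}$, and set
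$$K:=2^\nu,\qquad z:=w,\qquad U:=g(w)/\|g(w)\| .$$

Step 3. Call Procedure 2.1. If it fails, go to Step 4. If it returns $y$, normalize $(I-UU^T)g(y)$ and append it to $U$, set $z:=y$, and repeat Step 3.

Step 4. Halve $\alpha$ as often as is needed (possibly not at all) to obtain
$$g(w-\alpha g(w))^Tg(w)\ge\tfrac12\|g(w)\|^2. \tag{2.3}$$
Set $w:=w-\alpha g(w)$ and go to Step 2.

We call the consecutive phases with one value of $K$ a *run* started at $w$. We denote by $x_1,x_2,\dots$ all the points at which the algorithm evaluates $g$, in their order. Thus $k$ counts gradient evaluations.

## 3. Global convergence

This section uses only the standing assumptions on (1.1). We begin with consequences of the tests in Procedure 2.1.

**Lemma 3.1.** *Consider a phase that passes the test in Step 1, and let $y_i$, $i\ge0$, be generated. Then, for $-j\le l<i$,*

$$\delta_l\le K^{-2},\qquad \delta_i\le\delta_l/K,\qquad \|z_i-z_l\|\le2\delta_l/\sqrt K . \tag{3.1}$$

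*The singular values of $S_i$ lie in $[\frac12,\frac32]$, and every point evaluated in the phase lies in $N(z,2K^{-2})$.*

**Proof.** Initially $\delta_l\le K^2\varepsilon\le K^{-2}$ and $\delta_0=\delta_{-1}/K$. Induction in (2.2) gives $\delta_{i+1}\le\delta_i/K$, and the first two inequalities follow. The third follows by summing the bounds accepted in Step 3, since $z_l=z_0$ for $l<0$.

The vectors $U^Tu_l$, $i-j\le l<i$, form a permutation matrix. The corresponding columns of $S_i$ differ from them by at most
$$\|z_l-y_i\|/\delta_l\le2/\sqrt K+1/K\le3/\sqrt K .$$
So $S_i$ is within $3\sqrt{j/K}\le\frac12$ of an orthogonal matrix. Finally, every evaluated point satisfies $\|y_l-z\|\le\delta_l+2\delta_0/\sqrt K\le2K^{-2}$. □

At most $K/36$ phases of a run pass Step 1. Hence all points evaluated in a run started at $w$ satisfy

$$\|x_k-w\|\le\frac1{18K}. \tag{3.2}$$

Within a phase, put $a_i=\ln(1/(K\delta_i))$. These numbers are positive and nondecreasing, and (2.2) becomes

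$$a_{i+1}=a_i+a_{i-j},\quad i\ge0. \tag{3.3}$$

**Lemma 3.2.** *Suppose that a phase with $j$ columns continues forever. Then $y_i$ converges to some $x^*\in X$, we have $j\le\mathrm{rank}\,G(x^*)$, and $t_j^{-i}\ln(1/\|y_i-x^*\|)$ has a finite positive limit.*

**Proof.** By (3.1), $z_i$ converges to a point $x^*$ with $\|z_i-x^*\|\le2\delta_i/\sqrt K\le\delta_i/3$. Thus

$$\tfrac23\delta_i\le\|y_i-x^*\|\le\tfrac43\delta_i. \tag{3.4}$$

Let $H=U^TG(x^*)U$. The differences $y_l-y_i$ lie in $\mathrm{range}(U)$ and $G$ is continuous, so $Y_i-HS_i\to0$. Since $\|Y_i^{-1}\|\le K$, the matrix $H$ is nonsingular. This gives $j\le\mathrm{rank}\,G(x^*)$.

The matrices $Y_i$ and $S_i^{-1}$ are bounded, so (2.1) yields
$$U^Tg(y_i)=Y_iS_i^{-1}U^T(y_i-z_{i+1})\to0 .$$
The phase never returns at Step 2. Hence $g(y_i)\to0$ and $x^*\in X$.

The companion matrix of (3.3) is nonnegative and irreducible and has a positive diagonal entry. It is therefore primitive, with Perron root $t_j$. By the Perron–Frobenius theorem, $a_i/t_j^i$ has a finite positive limit. The last assertion now follows from (3.4). □

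**Theorem 3.1.** *Let $f$ be convex and twice continuously differentiable, with $X\ne\emptyset$. Then Algorithm 2.2 stops at a solution, or $\{x_k\}$ converges to a point of $X$.*

**Proof.** By Lemma 3.2, we may suppose that the algorithm does not stop and that every phase ends. The halving in Step 4 is finite by continuity, so there are infinitely many gradient steps. We treat them by the standard Fejér argument.

For $w^+=w-\alpha g(w)$, convexity and (2.3) give

$$f(w)-f(w^+)\ge\alpha g(w^+)^Tg(w)\ge\tfrac\alpha2\|g(w)\|^2. \tag{3.5}$$

Hence, for every $\bar x\in X$,
$$\begin{aligned}\|w^+-\bar x\|^2&\le\|w-\bar x\|^2-2\alpha(f(w)-f(\bar x))+\alpha^2\|g(w)\|^2\\&\le\|w-\bar x\|^2-2\alpha(f(w^+)-f(\bar x))\le\|w-\bar x\|^2 .\end{aligned}$$

The points $w$ and the trial points of Step 4 therefore lie in a ball, on which $g$ has a Lipschitz constant $M$. Condition (2.3) holds for $\alpha\le1/(2M)$, so $\alpha$ stays bounded away from zero. By (3.5), $g(w)\to0$. Thus the points $w$ have an accumulation point $x^*\in X$. They converge to it because $\|w-x^*\|$ is nonincreasing.

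The trial points have the same limit. Since $K$ at least doubles from one run to the next, (3.2) now shows that $x_k\to x^*$. □

## 4. Local convergence

We use the local hypotheses of [2].

**Assumption 1.** For a point $x^*\in X$ there are positive constants $b,c,L$ such that (1.2) holds and

$$\|G(x)-G(y)\|\le L\|x-y\|,\qquad\|G(x)\|\le L,\qquad x,y\in N(x^*,b). \tag{4.1}$$

The second bound in (4.1) can always be arranged by increasing $L$. We write $r=\mathrm{rank}\,G(x^*)$ and let $P$ be the orthogonal projector onto the null space of $G(x^*)$.

### 4.1. The subspace

We first show that gradients near $x^*$ make a small angle with the range of $G(x^*)$.

**Lemma 4.1.** *Let Assumption 1 hold. Then*

$$\|Pg(x)\|\le\frac Lc\,\|x-x^*\|\,\|g(x)\|,\quad x\in N(x^*,b), \tag{4.2}$$

*and every positive eigenvalue of $G(x^*)$ is at least $c$.*

**Proof.** Let $\bar x$ be the projection of $x$ onto the closed convex set $X$. Then $\|\bar x-x^*\|\le\|x-x^*\|$. Integrating $G$ from $\bar x$ to $x$ gives
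$$\|g(x)-G(x^*)(x-\bar x)\|\le L\|x-x^*\|\,\|x-\bar x\| .$$
Since $PG(x^*)=0$, (4.2) follows from (1.2).

Let $u$ be a unit eigenvector of $G(x^*)$ with eigenvalue $\sigma>0$, and take $x=x^*+\tau u$ with $\tau\downarrow0$. From $0=u^Tg(\bar x)=\sigma u^T(\bar x-x^*)+O(\tau^2)$ we obtain
$$\mathrm{dist}(x,X)\ge u^T(x-\bar x)=\tau-O(\tau^2).$$
As $\|g(x)\|=\sigma\tau+O(\tau^2)$, (1.2) implies $\sigma\ge c$. □

If $r=0$, then (4.2) shows that $g$ vanishes near $x^*$, so the algorithm cannot generate an infinite sequence converging to $x^*$. From now on $r\ge1$. Put

$$\theta=\frac1{2\cdot3^{r+1}},\qquad b_0=\min\{b,\ c\theta/L\}.$$

**Lemma 4.2.** *Let Assumption 1 hold. Suppose that the $j$ columns of $U$ were generated in a run from gradients at points of $N(x^*,b_0)$. Then*

$$j\le r\quad\text{and}\quad U^TG(x)U\succeq\tfrac c2I\quad\text{for all }x\in N(x^*,b_0). \tag{4.3}$$

**Proof.** Let $U_l$ consist of the first $l$ columns, and set $\omega_l=\|PU_l\|$, with $\omega_0=0$. The next column is the normalization of $v-U_lU_l^Tv$, where $v$ is a gradient satisfying
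$$\|v-U_lU_l^Tv\|\ge\tfrac12\|v\|,\qquad\|Pv\|\le\theta\|v\| .$$
The first bound comes from Step 2 of Procedure 2.1 (it is trivial for $l=0$), and the second from (4.2). Thus $\|Pu_{l+1}\|\le2(\theta+\omega_l)$ and $\omega_{l+1}\le3\omega_l+2\theta$. Consequently
$$\omega_l\le(3^l-1)\theta\le\tfrac12\quad\text{for }l\le\min\{j,r+1\}.$$

A subspace of dimension $r+1$ meets the null space of $G(x^*)$ nontrivially, which would give $\omega_{r+1}=1$. Hence $j\le r$.

For a unit vector $u\in\mathrm{range}(U)$, Lemma 4.1 gives $u^TG(x^*)u\ge c(1-\|Pu\|^2)\ge\frac34c$. Since $\|G(x)-G(x^*)\|\le Lb_0\le c/4$, (4.3) follows. □

### 4.2. Cubic convergence

The next lemma shows that a phase on such a subspace passes all its tests. It does not require the affine subspace to meet $X$.

**Lemma 4.3.** *Let Assumption 1 hold. There is $K_0$, depending only on $b,c,L,r$, with the following property. A phase called with $K\ge K_0$, $K^4\varepsilon\le1$, $z\in N(x^*,b_0/2)$ and $U$ satisfying (4.3) does not fail, and*

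$$\|g(y_i)\|\le K\delta_{i-1}\quad\text{for every generated }y_i,\ i\ge0. \tag{4.4}$$

**Proof.** Every requirement below that $K$ be large involves only $b,c,L,r$. For large $K$ the test in Step 1 is passed, and Lemma 3.1 places all the points $y_i$ in $N(x^*,b_0)$.

By (4.3), the function $\xi\mapsto f(z+U\xi)$ is strongly convex with modulus $c/2$ on the ball $\|\xi\|\le b_0/2$. Its gradient at $0$ has norm at most $\varepsilon\le K^{-4}$. For large $K$ its radial derivative is therefore positive on the boundary, and it has an interior minimizer. So there is $\hat z\in(z+\mathrm{range}(U))\cap N(x^*,b_0)$ with
$$U^Tg(\hat z)=0,\qquad\|z-\hat z\|\le2\varepsilon/c .$$

Let $H=U^TG(\hat z)U$ and $C_1=\max\{2,\,216L\sqrt r\}/c$. We prove by induction that

$$\|z_l-\hat z\|\le C_1\delta_l/K. \tag{4.5}$$

This holds for $l\le0$. Suppose that it holds for $l\le i$ and that Step 3 is reached with index $i$. For $K\ge C_1$ we have $\|y_l-\hat z\|\le2\delta_l$, so (4.1) gives
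$$U^Tg(y_l)=HU^T(y_l-\hat z)+e_l,\qquad\|e_l\|\le2L\delta_l^2 .$$
The columns of $E=Y_i-HS_i$ are $(e_l-e_i)/\delta_l$. Hence
$$\|E\|\le4L\sqrt r\,\delta_{i-j}\le4L\sqrt r\,K^{-2}.$$
The smallest singular value of $HS_i$ is at least $c/4$. For large $K$ it follows that $\|Y_i^{-1}\|\le8/c\le K$, so the first test in Step 3 is passed.

With $\xi=U^T(y_i-\hat z)$, formula (2.1) gives
$$U^T(z_{i+1}-\hat z)=\xi-S_iY_i^{-1}(H\xi+e_i)=S_iY_i^{-1}\big(ES_i^{-1}\xi-e_i\big).$$
Since $z_{i+1}-\hat z\in\mathrm{range}(U)$, we obtain
$$\|z_{i+1}-\hat z\|\le\frac{12}c\left(16L\sqrt r\,\delta_{i-j}\delta_i+2L\delta_i^2\right)\le C_1\delta_i\delta_{i-j}=C_1\delta_{i+1}/K .$$
This is (4.5) for $l=i+1$. Moreover, $\|z_{i+1}-z_i\|\le2C_1\delta_i/K\le\delta_i/\sqrt K$ when $K\ge4C_1^2$. The second test is therefore passed as well.

It remains to prove (4.4). We have $\|g(y_0)\|\le\varepsilon+L\delta_0\le(1+L)\delta_{-1}$. For $i\ge1$, the phase did not return $y_{i-1}$, so
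$$\|g(y_{i-1})\|\le2\|U^T(g(y_{i-1})-g(\hat z))\|\le4L\delta_{i-1}.$$
Together with $\|y_i-y_{i-1}\|\le4\delta_{i-1}$, this gives $\|g(y_i)\|\le8L\delta_{i-1}$. Thus (4.4) holds for $K\ge8L+1$. □

We can now bound the whole cost of a run, including the construction of the subspace, independently of $n$.

**Theorem 4.1.** *Let Assumption 1 hold with $r\ge1$. There is $b_1>0$, depending only on $b,c,L,r$, such that a run started at $w\in N(x^*,b_1)$ never fails and has at most $r$ phases. For every $\eta\in(0,1/e)$, it finds a point with $\|g\|\le\eta$ within*

$$\frac{\ln\ln(1/\eta)}{\ln t_r}+\frac{(r+5)^2}2 \tag{4.6}$$

*gradient evaluations.*

**Proof.** Since $\|g(w)\|\le Lb_1$, a small $b_1$ makes $\nu$ and $K=2^\nu$ as large as we wish. By (3.2), we may assume that the run stays in $N(x^*,b_0/2)$. Lemma 4.2 then gives (4.3) in every phase, and there are at most $r$ phases.

Let $A_j$ be the value of $\ln(1/\varepsilon)$ in the $j$-th phase. We claim that

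$$A_j\ge(\nu^2-3(j-1)\nu)\ln2. \tag{4.7}$$

This holds for $j=1$. If it holds for $j$ and $\nu\ge3r+4$, then $K^4\varepsilon\le1$ and Lemma 4.3 applies. The phase does not fail, and

$$\ln(1/\|g(y_i)\|)\ge a_{i-1}\ge a_{-1}=A_j-3\ln K,\quad i\ge0. \tag{4.8}$$

This proves (4.7) for the next phase, if there is one. Hence the run never fails.

By (4.7), for large $\nu$ we have $A_1\ge1$, and $a_{-1}\ge A_j/t_r$ in every phase. Induction in (3.3) gives $a_i\ge a_{-1}t_j^{\,i}$ for $i\ge-j$. As $t_j\ge t_r$, (4.8) yields
$$\ln(1/\|g(y_i)\|)\ge A_j\,t_r^{\,i-2},\quad i\ge0 .$$

The point $y_i$ is evaluation number $j+1+i$ of its phase, so the exponent $i-2$ falls short of this number by $j+3$. We multiply these estimates over the phases and use $\sum_{j=1}^r(j+3)=r(r+7)/2$. If $y_i$, with $i\ge0$, is the $q$-th evaluation of the run, then
$$\ln(1/\|g(y_i)\|)\ge t_r^{\,q-r(r+7)/2}.$$
Among any $r+1$ consecutive evaluations, one has a nonnegative index $i$. Since $r(r+7)/2+r+1\le(r+5)^2/2$, the bound (4.6) follows. □

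Our main result is the following.

**Theorem 4.2.** *Let Algorithm 2.2 generate an infinite sequence $\{x_k\}$, and let Assumption 1 hold at its limit $x^*$, with $r=\mathrm{rank}\,G(x^*)$. Then*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p)\quad\text{for every }p<t_r,$$

*and*

$$\|x_{k+m_r}-x^*\|=o(\|x_k-x^*\|^3).$$

*For all large $k$, a step needs one gradient, $O(nr+r^3)$ further operations and $O(nr)$ storage.*

**Proof.** Suppose that every phase ends. The proof of Theorem 3.1 shows that $w\to x^*$ and $g(w)\to0$. Runs are then started infinitely often, and eventually one starts in $N(x^*,b_1)$. By Theorem 4.1 that run never fails and has at most $r$ phases. Its last phase does not end, which is a contradiction.

Thus some phase continues forever. By Lemma 3.2 it has $j\le r$ columns, and for every fixed $m$,
$$\lim_{k\to\infty}\frac{\ln\|x_{k+m}-x^*\|}{\ln\|x_k-x^*\|}=t_j^m\ge t_r^m .$$
Taking $m=1$ and $m=m_r$ proves the two estimates. A step of this phase involves only products with $U$ and $U^T$ and linear algebra on $j\times j$ matrices. □

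## 5. A lower bound

A *deterministic first-order method* is a rule that chooses $x_1$, and then chooses each $x_{k+1}$ from the data $f(x_l),g(x_l)$, $l\le k$. It may know $n$, $r$ and the constants in Assumption 1. Its iterates are among the points $x_k$.

We use an adversary argument in the tradition of [16,17]. A lower bound for general nonlinear systems does not suffice here, because the adversary must keep $g$ a gradient. We achieve this by perturbing $f$ with products of two affine functions.

**Theorem 5.1.** *Let $1\le r\le n$ and $\sigma>0$. There is $C=C(r,\sigma)$ such that, for every deterministic first-order method, some convex $f\in C^3(R^n)$ has the following properties. Its Hessian has rank $r$ everywhere, (1.2) and (4.1) hold on $R^n$ with $c=9/10$ and $L=2$, $\mathrm{dist}(0,X)\le\sigma$, and*

$$\mathrm{dist}(x_k,X)\ge\exp(-C\,t_{r-1}^{\,k}),\quad k\ge1. \tag{5.1}$$

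**Proof.** We let $f$ depend only on the first $r$ coordinates. After projecting the points $x_k$, we may therefore work in $R^r$.

Fix a smooth function $\chi$ that is supported in the unit ball and equals $1$ near the origin. For a small $\gamma\le\min\{1/25,\sigma/6\}$, define
$$\rho_k=1\ \ (k\le0),\qquad\rho_{k+1}=\gamma2^{-k}\rho_k\rho_{k-r+1},\qquad R_k=\tfrac12\rho_{k-r+1}\quad(k\ge0).$$
In particular $\rho_{k+1}\le\gamma\rho_k$ for $k\ge0$.

We construct strongly convex functions $f_k$ with minimizers $\xi_k$, and affine functions $\ell_k$ with unit gradients $v_k$, such that

$$|\ell_k(\xi_k)|\ge\rho_k,\qquad\|\xi_k-\xi_{k-1}\|\le5\rho_k,\qquad k\ge1. \tag{5.2}$$

The query $x_k$ is answered with $f_k$. We start from $f_0=\frac12\|x\|^2$, $\xi_0=0$, and any $\ell_0$ with unit gradient and $\ell_0(0)=1$.

Given $x_{k+1}$, choose $\ell_{k+1}$ to vanish at the points $x_l$ with $\max\{1,k-r+2\}\le l\le k+1$. This is possible because there are at most $r$ of them. If $|\ell_{k+1}(\xi_k)|\ge\rho_{k+1}$, put $\varphi_k=0$. Otherwise put
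$$\varphi_k(x)=4\rho_{k+1}\,\chi\!\left(\frac{x-\xi_k}{R_k}\right)\frac{\ell_{k+1}(x)\,\ell_k(x)}{\ell_k(\xi_k)} .$$
Set $f_{k+1}=f_k+\varphi_k$. When $\varphi_k=0$, (5.2) for $k+1$ is immediate, so we consider the other case.

*Size of the perturbation.* In the variable $s=(x-\xi_k)/R_k$, the affine functions $\ell_{k+1}(x)/R_k$ and $\rho_k\ell_k(x)/(R_k\ell_k(\xi_k))$ have constant terms and gradients of norm at most $2$. Hence
$$\|D^q\varphi_k\|_\infty\le C_2\,\frac{\rho_{k+1}}{\rho_k}R_k^{2-q}\le2C_2\gamma2^{-k},\quad0\le q\le3,$$
where $C_2$ depends only on $\chi$. Choose $\gamma$ so that $4C_2\gamma\le1/10$. Then $\|\nabla^2f_{k+1}-I\|\le1/10$ and $\|D^3f_{k+1}\|\le1/10$ everywhere.

*Movement of the minimizer.* We have
$$\nabla f_{k+1}(\xi_k)=4\rho_{k+1}\left(v_{k+1}+\frac{\ell_{k+1}(\xi_k)}{\ell_k(\xi_k)}v_k\right),$$
and the quotient is at most $\gamma$ in absolute value. The left side equals $\bar H(\xi_k-\xi_{k+1})$ for an averaged Hessian $\bar H$ with $\|\bar H^{-1}-I\|\le1/9$. Therefore
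$$\xi_k-\xi_{k+1}=4\rho_{k+1}(v_{k+1}+e),\qquad\|e\|\le\gamma+(1+\gamma)/9\le\tfrac14 .$$
It follows that $\|\xi_{k+1}-\xi_k\|\le5\rho_{k+1}$ and $|\ell_{k+1}(\xi_{k+1})|\ge3\rho_{k+1}-\rho_{k+1}$. This proves (5.2) for $k+1$.

*Consistency of the answers.* Since $\ell_l(x_l)=0$, (5.2) implies

$$\|x_l-\xi_k\|\ge\rho_l-5\sum_{i>l}\rho_i\ge\tfrac34\rho_l,\quad1\le l\le k. \tag{5.3}$$

If $l\le k-r+1$, then $x_l$ lies outside the support of $\varphi_k$. If $k-r+2\le l\le k$, then both $\ell_k$ and $\ell_{k+1}$ vanish at $x_l$. In either case $\varphi_k$ and $\nabla\varphi_k$ vanish at $x_l$.

Consequently $f=f_0+\sum_{k\ge0}\varphi_k$ reproduces all the answers. It belongs to $C^3$ and satisfies $\|\nabla^2f-I\|\le1/10$ and $\|D^3f\|\le1/10$. Its minimizer is $\xi=\lim\xi_k$, and $\|\xi\|\le6\gamma\le\sigma$. By (5.3), $\|x_k-\xi\|\ge\frac34\rho_k$.

Finally, the positive numbers $\beta_k=\ln(1/\rho_k)+k+r+\ln(1/\gamma)$, $k\ge1-r$, satisfy $\beta_{k+1}\le\beta_k+\beta_{k-r+1}$ for $k\ge0$. By induction, $\beta_k\le C_3t_{r-1}^{\,k}$ with $C_3=C_3(r,\gamma)$. This gives (5.1). □

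**Theorem 5.2.** *Let $1\le r\le n$. Suppose that a deterministic first-order method, using $m$ evaluations per iteration, converges cubically on every function of the class described in Theorem 5.1. Then*

$$m\ge m_{r-1}\ge m_r-1 .$$

*Moreover, $m_r\sim r\ln3/\ln r$ as $r\to\infty$, and $m_{r-1}=m_r$ for a set of ranks of density one.*

**Proof.** Cubic convergence gives an error of at most $\exp(-\kappa3^l)$ after $l$ iterations, for some $\kappa>0$ and all large $l$. Comparison with (5.1) yields $t_{r-1}^m\ge3$. Equality is impossible, because $t_0=2$ and $t_j$ is an algebraic unit for $j\ge1$. Hence $m\ge m_{r-1}$.

Let $h_r=1/\ln t_r$, so that $m_r=\lfloor h_r\ln3\rfloor+1$. The equation for $t_r$ reads $r=\psi(h_r)$, where
$$\psi(h)=-h\ln(e^{1/h}-1),\qquad h\ge1/\ln2 .$$
With $s=1/h\in(0,\ln2]$,
$$\psi'(h)=\frac{se^s}{e^s-1}-\ln(e^s-1).$$
The derivative of this expression with respect to $s$ is $-se^s/(e^s-1)^2<0$. Hence $\psi'(h)\ge2\ln2>\ln3$. It follows that $0<(h_r-h_{r-1})\ln3<1$, so $m_r-m_{r-1}\in\{0,1\}$.

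Since $\psi(h)\sim h\ln h$, we have $h_r\sim r/\ln r$. The number of ranks $r\le R$ with $m_r\ne m_{r-1}$ is therefore $m_R-m_0=o(R)$. □

Theorems 4.2 and 5.1 place the best order that can be guaranteed per evaluation in the interval $[t_r,t_{r-1}]$. We have not determined its exact value.

## References

[1] D. Li, M. Fukushima, L. Qi, N. Yamashita, Regularized Newton methods for convex minimization problems with singular solutions, Comput. Optim. Appl. 28 (2004) 131–147.

[2] W. Zhou, X. Chen, On the convergence of a modified regularized Newton method for convex optimization with singular solutions, J. Comput. Appl. Math. 239 (2013) 179–188.

[3] J. Fan, The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence, Math. Comp. 81 (2012) 447–466.

[4] J. Fan, A Shamanskii-like Levenberg–Marquardt method for nonlinear equations, Comput. Optim. Appl. 56 (2013) 63–80.

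[5] M.-C. Yue, Z. Zhou, A.M.-C. So, On the quadratic convergence of the cubic regularization method under a local error bound condition, SIAM J. Optim. 29 (2019) 904–932.

[6] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, Math. Program. 213 (2025) 151–199.

[7] C.-p. Lee, S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[8] N. Doikov, E.M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, in: Proceedings of the 40th International Conference on Machine Learning, 2023.

[9] J.G.P. Barnes, An algorithm for solving non-linear equations based on the secant method, Comput. J. 8 (1965) 66–72.

[10] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[11] E. Polak, A globally converging secant method with applications to boundary value problems, SIAM J. Numer. Anal. 11 (1974) 529–537.

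[12] W.B. Gragg, G.W. Stewart, A stable variant of the secant method for solving nonlinear equations, SIAM J. Numer. Anal. 13 (1976) 889–903.

[13] J. Jankowska, Theory of multivariate secant methods, SIAM J. Numer. Anal. 16 (1979) 547–562.

[14] H.F. Walker, L.T. Watson, Least-change secant update methods for underdetermined systems, SIAM J. Numer. Anal. 27 (1990) 1227–1262.

[15] P.E. Gill, M.W. Leonard, Reduced-Hessian quasi-Newton methods for unconstrained optimization, SIAM J. Optim. 12 (2001) 209–237.

[16] R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
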